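# Wavelet Estimation: The Exact Price of the Ideal Oracle for Fixed Besov Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Efromovich and Smirnova (2014) assigned a local minimax rate to a Besov function and remarked that no data-driven estimator can match the more accurate termwise shrinkage oracle. The classical price of such an oracle, the factor $2\ln n$, is a worst case over signals that change with $n$. We find, with the exact constant, the largest ratio to the oracle's risk that a fixed function can force on the best estimator at all large $n$. The setting is equidistant Gaussian regression with Besov parameters $p\ge1$, $1\le q<\infty$ and $\alpha>\max(1/2,1/p)$. Over a Besov ball this price is $\ln n/[e(\alpha+1/2-1/p)\ln\ln n]$. Over functions whose local rate is at least as fast as a pivot's rate $n^{-1}\exp\{(c+o(1))(\ln n)^\kappa\}$, where $c>0$ and $0<\kappa<1$, it is $1+\kappa c^2(\ln n)^{2\kappa-1}/2$. Thus the price tends to one exactly when $\kappa<1/2$. An adaptive estimator attains these prices along a subsequence of sample sizes, up to an additive constant that can be made arbitrarily small. It also attains their order on logarithmic average, as well as the local and global minimax rates.*

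**Keywords:** Adaptation, Individual lower bound, Local minimax, Oracle, Thresholding.

## 1. Introduction

Suppose that we observe

$$Y_l=f(l/n)+\sigma\zeta_l,\qquad l=1,\dots,n,\tag{1.1}$$

where the $\zeta_l$ are independent standard normal variables and $\sigma>0$ is unknown. An estimator $\check f$ is a sequence of estimates, one for each $n$. Its mean integrated squared error (MISE) is $R_n(\check f,f)=E\|\check f-f\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$.

We use a periodized orthonormal wavelet basis whose generators are compactly supported and Hölder continuous with an exponent $\gamma\in(1/2,1]$, and write

$$f=\sum_{k=0}^{2^{j_0}-1}\xi_k\phi_{j_0k}+\sum_{j\ge j_0}\sum_{k=0}^{2^j-1}\theta_{jk}\psi_{jk}.\tag{1.2}$$

Throughout the paper

$$1\le p\le\infty,\qquad 1\le q<\infty,\qquad \alpha>\max(1/2,1/p).\tag{1.3}$$

Put $\beta=2\alpha+1$, $s=\alpha+1/2-1/p$ and $\theta_j=(\theta_{jk})_k$. The Besov tail beyond a real number $J$ and the Besov norm are

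$$T_f(J)=\Big[\sum_{j\ge j_0,\ j>J}\big(2^{js}\|\theta_j\|_p\big)^q\Big]^{1/q},\qquad \|f\|_B=\|\xi\|_p+T_f(-1).\tag{1.4}$$

If $\|f\|_B<\infty$, then (1.2) converges uniformly and $f$ denotes its continuous sum. The minimax rate over the ball $B^\alpha_{pqQ}=\{f:\|f\|_B\le Q\}$ is $n^{-2\alpha/\beta}$.

A fixed function can be estimated faster; see Brown, Low and Zhao (1997) and Zhang (2005). Efromovich and Smirnova (2014) quantified the gain. With a pivot $f_0$ they associated a sequence $\lambda_n\to0$ and the local rate $\lambda_n^{1/\beta}n^{-2\alpha/\beta}$, which they attained for $p\ge2$ by blockwise shrinkage.

Their proof passes through the oracle that multiplies each empirical wavelet coefficient by $\theta_{jk}^2/(\theta_{jk}^2+\sigma^2/n)$. We define its ideal risk and the oracle ratio by

$$R_n^*(f)=\frac{\sigma^2}{n}\Big[2^{j_0}+\sum_{j,k}\frac{\theta_{jk}^2}{\theta_{jk}^2+\sigma^2/n}\Big],\qquad \rho_n(\check f,f)=\frac{R_n(\check f,f)}{R_n^*(f)}.\tag{1.5}$$

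The ideal risk can be smaller than the local rate by a power of $n$. Efromovich and Smirnova set this oracle aside as unattainable. We ask how far their bound can be improved toward it when the underlying function is fixed.

The known sharp answer concerns the worst case at a given $n$. Donoho and Johnstone (1994) proved that mimicking a termwise oracle in $\mathbb R^n$ costs the factor $(2+o(1))\ln n$; see also Foster and George (1994). For signals with many large coefficients the logarithm can be reduced to that of the inverse fraction of such coefficients (Birgé and Massart 2001, Abramovich et al. 2006). For this reason Rigollet and Tsybakov (2011) warned against regarding $2\ln n$ as unavoidable. In these works the least favorable signal changes with $n$. Individual lower bounds, such as those of Antos, Györfi and Kohler (2000), do fix the function. They compare its risk, along a subsequence, with a rate for the whole class.

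Here a fixed function is compared with its own oracle, and the lower bound holds at all large $n$. To our knowledge the resulting orders and constants are new. Section 2 states the results, Section 3 applies them to particular pivots and estimators, and Section 4 contains the proofs.

## 2. Local Oracle Theory

It is convenient to describe the local rate by the number of coefficients that it charges for,

$$K_n(f)=\min\{K\ge1:\ nT_f^2(\log_2K)\le K^\beta\}.\tag{2.1}$$

The minimum exists because $T_f$ is nonincreasing and right-continuous. In the notation of Efromovich and Smirnova, $K_n=\max\{1,(\lambda_nn)^{1/\beta}\}$, so their local rate is $K_n(f_0)/n$.

Their local Besov space consists of the functions with $\|f\|_B\le\|f_0\|_B$ that agree with $f_0$ on all scales $2^j\le K_n(f_0)$. Each such function satisfies $K_n(f)\le K_n(f_0)$. That space changes with $n$, so we work with the fixed class

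$$\mathcal F(f_0)=\{f:\ \|f\|_B\le\|f_0\|_B,\ \ K_n(f)\le K_n(f_0)\text{ for all large }n\}.\tag{2.2}$$

These are the functions in the pivot's ball whose local rate is at least as fast as the pivot's.

We consider pivots with $\|f_0\|_B<\infty$ and

$$\ln K_n(f_0)\sim c(\ln n)^\kappa,\qquad c>0,\quad 0<\kappa\le1.\tag{2.3}$$

If $\kappa=1$, then necessarily $c\le1/\beta$, and hence $2c/p<1$. Set

$$d(x)=Dx^\kappa,\qquad D=\begin{cases}c,&\kappa<1,\\ c/(1-2c/p),&\kappa=1,\end{cases}\tag{2.4}$$

and

$$\Pi_n=\begin{cases}1+\dfrac{\kappa c^2}{2}(\ln n)^{2\kappa-1},&\kappa<1,\\[2mm] \dfrac{2D\ln n}{e\ln\ln n},&\kappa=1.\end{cases}\tag{2.5}$$

**Theorem 2.1** (Lower Bound). *Consider model (1.1), and assume (1.3) and (2.3). Let $\check f$ be any estimator; it may use $f_0,\sigma,\alpha,p,q$. For every $\eta>0$ there are functions $f_1,f_2\in\mathcal F(f_0)$, not depending on $n$, such that*

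$$\liminf_{n\to\infty}\frac{\rho_n(\check f,f_1)}{\Pi_n}\ge1-\eta,\tag{2.6}$$

$$\limsup_{n\to\infty}\frac{\rho_n(\check f,f_2)}{2d(\ln n)}\ge1-\eta.\tag{2.7}$$

*Both functions can be chosen to agree with $f_0$ up to any prescribed scale.*

Relation (2.6) is the main assertion. Relation (2.7) is a fixed-function version of the Donoho–Johnstone bound and is included for comparison.

We now define the estimator. Let $\tilde Y(t)=Y_l$ for $t\in((l-1)/n,l/n]$, and put

$$\hat\xi_k=\int_0^1\tilde Y\phi_{j_0k},\qquad \hat\theta_{jk}=\int_0^1\tilde Y\psi_{jk},\qquad \hat\sigma^2=\frac1{2\lfloor n/2\rfloor}\sum_{l=1}^{\lfloor n/2\rfloor}(Y_{2l}-Y_{2l-1})^2 .$$

Fix $A\ge8$ and set $J^*=\lfloor\log_2n\rfloor$. On scale $j$, find the largest $r\in\{1,\dots,2^j\}$ for which at least $r$ indices $k$ satisfy

$$|\hat\theta_{jk}|\ge\hat\sigma n^{-1/2}\Big(\sqrt{2\ln(2^j/r)}+A\Big).$$

Let $S_j$ be the set of these indices, with $S_j$ empty if there is no such $r$. The estimator is

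$$\hat f=\sum_k\hat\xi_k\phi_{j_0k}+\sum_{j=j_0}^{J^*}\sum_{k\in S_j}\hat\theta_{jk}\psi_{jk}.\tag{2.8}$$

It is a conservative, scale-by-scale version of the false discovery rate thresholding studied by Abramovich et al. (2006).

**Theorem 2.2** (Upper Bound). *Consider model (1.1), and assume (1.3).*

*(i) For every $Q$ there are $C$ and $n_0$ such that*

$$R_n(\hat f,f)\le CK_n(f)/n,\qquad f\in B^\alpha_{pqQ},\quad n\ge n_0.\tag{2.9}$$

*(ii) Let $c>0$ and $0<\kappa\le1$, with $c\le1/\beta$ if $\kappa=1$. If $\|f\|_B<\infty$ and $\limsup_n\ln K_n(f)/(\ln n)^\kappa\le c$, then*

$$\liminf_{n\to\infty}\frac{\rho_n(\hat f,f)-\delta_A}{\Pi_n}\le1,\qquad \limsup_{n\to\infty}\frac{\rho_n(\hat f,f)}{2d(\ln n)}\le1,\tag{2.10}$$

$$\frac1{\ln n}\sum_{i=2}^n\frac{\rho_i(\hat f,f)}{i}=O(\Pi_n).\tag{2.11}$$

*Here $\delta_A$ depends only on $A$, and $\delta_A\to0$ as $A\to\infty$.*

Part (i) gives the global minimax rate and the local rate, now including $1\le p<2$. Global rate optimality of adaptive thresholding is familiar (Birgé and Massart 2001, Johnstone and Silverman 2005). The role of part (i) is to show that the gains in part (ii) cost nothing in minimax rates.

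The constant $\delta_A$ is immaterial when $\kappa>1/2$. By (2.11) and Markov's inequality, the order $\Pi_n$ holds at most sample sizes: the set of $n$ with $\rho_n>t\Pi_n$ has upper logarithmic density $O(1/t)$.

**Corollary 2.1** (Exact Price). *Under (1.3) and (2.3),*

$$\inf_{\check f}\sup_{f\in\mathcal F(f_0)}\liminf_{n\to\infty}\frac{\rho_n(\check f,f)}{\Pi_n}=\inf_{\check f}\sup_{f\in\mathcal F(f_0)}\limsup_{n\to\infty}\frac{\rho_n(\check f,f)}{2d(\ln n)}=1.\tag{2.12}$$

*Under (1.3) alone, for every $Q>0$,*

$$\inf_{\check f}\sup_{f\in B^\alpha_{pqQ}}\liminf_{n\to\infty}\frac{\ln\ln n}{\ln n}\,\rho_n(\check f,f)=\frac1{e(\alpha+1/2-1/p)}.\tag{2.13}$$

To obtain (2.12), let $\eta\to0$ and $A\to\infty$ in the two theorems. For the lower bound in (2.13), take a pivot of norm $Q$ with $T_{f_0}(j)\asymp1/j$. It has $\kappa=1$, $c=1/\beta$ and $2D=1/s$. Every function in the ball satisfies the hypothesis of Theorem 2.2(ii) with these values, which gives the upper bound.

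Let us explain informally where the constants come from. The costly coefficients are those just below the detection threshold. Each costs the statistician a logarithm more than it costs the oracle. As $n$ grows, such a coefficient becomes detectable and cheap, but the oracle keeps paying $\sigma^2/n$ for it. A function must therefore supply new coefficients at a sufficient pace to keep the ratio high.

For $\kappa=1$, suppose that about $n^v$ coefficients exceed the noise level, with $v$ small. The ratio is then about $2Dv(\ln n)^{1-v}$. This is largest at $v=1/\ln\ln n$, where it equals $\Pi_n$. For $\kappa<1$ the limiting factor is the room available for hiding coefficients, and the best choice is to occupy about the square root of the number of available positions.

## 3. Application: Particular Pivots and Classical Estimators

Table 3.1 evaluates (2.12) in terms of the pivot's Besov tail. In the first row $\nu\ge0$ and $c=1/(\beta+2\nu)$. In the other rows $T_{f_0}^2(j)=\exp\{-(1+o(1))(j\ln2/c)^{1/\kappa}\}$.

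**Table 3.1:** Oracle ratios that a fixed function can force

| Pivot | At all large $n$ | At infinitely many $n$ |
|---|---|---|
| $T_{f_0}(j)=2^{-\nu j+o(j)}$ | $\ln n/[e(s+\nu)\ln\ln n]$ | $\ln n/(s+\nu)$ |
| $1/2<\kappa<1$ | $\kappa c^2(\ln n)^{2\kappa-1}/2$ | $2c(\ln n)^\kappa$ |
| $\kappa=1/2$ | $1+c^2/4$ | $2c\sqrt{\ln n}$ |
| $0<\kappa<1/2$ | $1$ | $2c(\ln n)^\kappa$ |

An elementary example shows why (2.8) treats coefficients separately and does not shrink the retained ones. Take a function with one nonzero coefficient on each scale, a standard model of an isolated singularity:

$$f_*=\sigma\sum_{j\ge j_0}2^{-\tau j}\psi_{j0},\qquad \tau>s.$$

Its local rate is of order $n^{-1+1/(2\tau+2/p)}$. Let $b_n$ be the largest power of two not exceeding $\log_2n$. This is the shortest block length in the two estimators of Efromovich and Smirnova.

**Proposition 3.1** (Isolated Singularity). *In model (1.1), $R_n^*(f_*)\asymp n^{-1}\ln n$ and $\rho_n(\hat f,f_*)=O(1)$. In the sequence model with independent $N(\theta_{jk},\sigma^2/n)$ observations, the following hold at $f_*$.*

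*(a) Suppose that each scale with $2^j\ge b_n$ is divided into nonrandom blocks of length at least $b_n$. Any estimator that multiplies the observations in each block by a common data-dependent factor has $\rho_n\ge(1-o(1))b_n$.*

*(b) Soft thresholding at $\sigma\sqrt{2\ln n/n}$ has $\rho_n\ge(2-o(1))\ln n$.*

Both classical methods therefore exceed the price in (2.13) by a factor of order at least $\ln\ln n$.

## 4. Proofs

Generic positive constants are denoted by $C$. We begin with a discretization bound in the spirit of Brown and Low (1996).

Let $\bar f_n$ equal $f(l/n)$ on $((l-1)/n,l/n]$. On $B^\alpha_{pqQ}$ we have $\|\theta_j\|_2\le Q2^{-j\alpha'}$, where $\alpha'=\min(\alpha,s)>1/2$. The wavelet supports on one scale have bounded overlap. If $2^j\le n$, Hölder continuity bounds the contribution of scale $j$ to $\|\bar f_n-f\|$ by $C(2^j/n)^\gamma\|\theta_j\|_2$. If $2^j>n$, each support contains a bounded number of design points, and the contribution is at most $C(2^j/n)^{1/2}\|\theta_j\|_2$. The scaling functions contribute $O(n^{-\gamma})$. Summing gives, uniformly over the ball,

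$$n\|\bar f_n-f\|^2+n\sum_{j>J^*}\|\theta_j\|_2^2=o(1).\tag{4.1}$$

### Proof of Theorem 2.1

As in Donoho and Johnstone (1994), we hide coefficients just below the detection threshold. Here one prior has to serve all $n$.

*Step 1. The prior.* Fix $\varepsilon\in(0,1/4)$. To prove (2.6), take

$$g(y)=y/\ln y\quad(\kappa=1),\qquad g(y)=d(y)/2\quad(\kappa<1),$$

and for large $i$ let $y_i$ be the large solution of $g(y_i)=\ln i$. To prove (2.7), take $g(y)=y^{\kappa/2}$ and round the solution up to a power of two. In all cases $i\le e^{g(y_i)}$ and $g'(y)\to0$. The function

$$H(y)=(1-\varepsilon)d(y)-g(y)$$

is eventually increasing and is asymptotic to a positive multiple of $y^\kappa$.

Give $\psi_{jk}$ the index $2^j+k$. Starting from a large index $i_0$, form consecutive blocks $B_i$, $i\ge i_0$, of $\lceil e^{H(y_i)}\rceil$ indices. Independently in each block, choose one index uniformly and give it the coefficient $\sigma U_ie^{-y_i/2}$. Here the $U_i$ are independent of each other and of the indices, and uniform on $[1-\varepsilon,1]$. We call these coefficients spikes.

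Let $f$ be the sum of the spikes and the expansion of $f_0$ up to the prescribed scale $J$. We take $i_0\ge2^{J+1}$.

*Step 2. Every realization belongs to $\mathcal F(f_0)$.* The indices in $B_i$ do not exceed $3ie^{H(y_i)}\le3e^{(1-\varepsilon)d(y_i)}$. Put $D_\varepsilon=(1-\varepsilon)D$. A spike on scale $j$ therefore has

$$y_i\ge\bar y_j:=[\ln(2^j/3)/D_\varepsilon]^{1/\kappa}.$$

The counting function $N(y)=\#\{i\ge i_0:y_i\le y\}$ is at most $e^{g(y)}=e^{o(y)}$ for large $y$. Hence

$$\|\theta_j\|_p\le\|\theta_j\|_1\le\exp\{-(1/2-o(1))\bar y_j\},\qquad j\to\infty,\tag{4.2}$$

uniformly in $i_0$ and in the realization.

If $\kappa=1$, then $1/D_\varepsilon>1/c-2/p\ge2s$, and (4.2) yields $T_f^2(\log_2K)\le K^{2s-1/D_\varepsilon+o(1)}$. Since $\beta-2s=2/p$, definition (2.1) gives

$$\limsup_n\frac{\ln K_n(f)}{\ln n}\le(2/p+1/D_\varepsilon)^{-1}<c .$$

If $\kappa<1$, then $T_f^2(\log_2K)\le\exp\{-(1-o(1))(\ln K/D_\varepsilon)^{1/\kappa}\}$, and so $\limsup_n\ln K_n(f)/(\ln n)^\kappa\le D_\varepsilon<c$. In both cases $K_n(f)\le K_n(f_0)$ for large $n$.

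The same bounds show that $T_f(J)\to0$ uniformly as $i_0\to\infty$. Also $T_{f_0}(J)>0$, because $K_n(f_0)\to\infty$. We fix $i_0$ so large that $T_f(J)\le T_{f_0}(J)$. Then $\|f\|_B\le\|f_0\|_B$.

*Step 3. The oracle's risk.* Write $x=\ln n$. Since $g'\to0$, every realization satisfies

$$\frac n{\sigma^2}R_n^*(f)\le C+\sum_i\frac1{1+e^{y_i-x}}=C+\int_{\mathbb R} N(x+v)\frac{e^v\,dv}{(1+e^v)^2}\le(1+o(1))e^{g(x)}.\tag{4.3}$$

*Step 4. The risk in one block.* We temporarily work in the white noise model $dZ=f\,dt+\sigma n^{-1/2}dW$ and measure coefficients in units of $\sigma n^{-1/2}$. The $i$th spike has height $U_i\mu_i$, where $\mu_i^2=e^{x-y_i}$.

Put $L=L(x)=2(1-\varepsilon)H(x)$. Call a block *visible* if $\mu_i^2>L$ and *hidden* if $\varepsilon L\le\mu_i^2\le L$. Truncate the squared error in each block at $L$. Let $r_i$ be the infimum, over all actions, of the posterior mean of this truncated loss. Revealing more information can only decrease $Er_i$.

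In a visible block, reveal the spike's location. Its height is uniform on an interval $I$ of length at least $\varepsilon\sqrt L$. Fix $h>0$, and let $z$ be standard normal with density $\varphi$. If $[v-h,v+h]\subset I$, then for every real $a$

$$\int_I\min\{h,(a-t)^2\}\varphi(v-t)\,dt\ge E\min(h,z^2)-hP(|z|>h).$$

Integrate over these values $v$ of the observation and divide by $|I|$. Letting $n\to\infty$ and then $h\to\infty$ gives $Er_i\ge1-o(1)$, uniformly over visible blocks.

In a hidden block, reveal the height $t=U_i\mu_i\le\sqrt L$. Let $\mathbf e_k$ be the coordinate vectors. If an action $\mathbf a$ satisfies $\|\mathbf a-t\mathbf e_k\|_2^2<(1-\varepsilon)t^2$, then $\|\mathbf a\|_2<2t$ and $a_k>\varepsilon t/2$. This can happen for at most $16/\varepsilon^2$ locations $k$. The posterior loss is therefore at least

$$(1-\varepsilon)t^2(1-16\varepsilon^{-2}\pi^*),$$

where $\pi^*$ is the largest posterior probability of a location.

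Given $t$, the mean of $\pi^*$ is the probability that the largest observation in the block is at the spike. It equals $P(t+z_1>\max_{2\le k\le|B_i|}z_k)$, with independent standard normal $z_k$. This tends to zero uniformly, because $\ln|B_i|\sim H(x)$ and $t^2\le2(1-\varepsilon)H(x)$. Thus $Er_i\ge(1-o(1))(1-\varepsilon)^3\mu_i^2$, uniformly over hidden blocks.

*Step 5. One function for all $n$.* Apply $\check f$ to the variables $Y_l'=n[Z(l/n)-Z((l-1)/n)]$. For large $n$ there are at most $e^{g(x)}$ visible or hidden blocks. Given $Z$, their truncated losses are independent, lie in $[0,L]$, and have means at least $r_i$. The $r_i$ are themselves independent and lie in $[0,L]$. Two applications of Hoeffding's inequality give, under the joint law of $f$ and $Z$,

$$P\Big(\frac n{\sigma^2}\|\check f-f\|^2<\sum_iEr_i-\frac{2e^{g(x)}}x\Big)\le2\exp\Big\{-\frac{2e^{g(x)}}{x^2L^2}\Big\},\tag{4.4}$$

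where the sum is over these blocks.

Since $e^{g(x)}$ exceeds every power of $x=\ln n$, the right side is summable in $n$. Hence, for almost every realization $f$, the probability of the event in (4.4) given $f$ tends to zero. Fix such an $f$.

The vectors $(Y_l')$ and $(Y_l)$ are Gaussian with covariance $\sigma^2I$. By (4.1), the squared distance between their means is at most $n\|\bar f_n-f\|^2=o(1)$. Their total variation distance therefore tends to zero, and the event in (4.4) has vanishing probability in model (1.1) as well. Together with (4.3) and Step 4, this gives

$$\rho_n(\check f,f)\ge(1-\varepsilon)^4e^{-g(x)}\Lambda_n-o(1),\qquad \Lambda_n=\#\{\text{visible blocks}\}+\sum_{\text{hidden}}\mu_i^2 .\tag{4.5}$$

*Step 6. Evaluation.* Consider first the prior for (2.6), and put $x_1=x-\ln L$. There are $(1+o(1))e^{g(x_1)}$ visible blocks. Comparing a monotone sum with an integral, we get

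$$\sum_{\text{hidden}}\mu_i^2=\int_{x_1}^{x_1+\ln(1/\varepsilon)}e^{x-y}\,de^{g(y)}+O(L)\sim(1-\varepsilon)Lg'(x)e^{g(x_1)}.$$

Consequently,

$$e^{-g(x)}\Lambda_n\ge(1-\varepsilon-o(1))\,[1+Lg'(x)]\,e^{-[g(x)-g(x_1)]}.$$

If $\kappa=1$, then $L\sim2(1-\varepsilon)^2Dx$, $g'(x)\sim1/\ln x$ and $g(x)-g(x_1)\to1$. If $\kappa<1$, then $L=(1-\varepsilon)(1-2\varepsilon)d(x)$, $g'(x)=\kappa d(x)/(2x)$ and $g(x)-g(x_1)\to0$. In both cases (4.5) implies (2.6) for sufficiently small $\varepsilon$.

For the other prior, let $y$ run through the powers of two and take $n=\lfloor e^yL(y)\rfloor$. The number of blocks with $y_i=y$ is asymptotic to $e^{g(y)}\sim e^{g(x)}$. All of them are hidden, with $\mu_i^2\sim L(x)\sim2(1-\varepsilon)^2d(x)$. Now (4.5) implies (2.7). ∎

### Proof of Theorem 2.2

We first analyze one scale.

**Lemma 4.1.** *Let $X_i=\mu_i+\Delta_i+z_i$, $i=1,\dots,N$, where $|\mu_1|\ge\dots\ge|\mu_N|$, $|\Delta_i|\le1$, and $z$ is centered Gaussian with covariance matrix at most the identity. Put $w_r=\sqrt{2\ln(N/r)}$ and $b=\#\{i:|\mu_i|>1\}$. Let $\hat t_1\ge\dots\ge\hat t_N$ be random thresholds, and let $\Omega$ be an event on which $|\hat t_r-w_r-A|\le1$ for all $r$, where $A\ge8$. Let $S$ be selected from the $X_i$ with these thresholds as in (2.8). Then*

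$$E\Big\{1_\Omega\sum_{i\in S}z_i^2\Big\}\le(1+\delta_A')b+\delta'_Ae^{-\sqrt{\ln N}},\tag{4.6}$$

*where $\delta_A'$ depends only on $A$ and tends to zero as $A\to\infty$. If $u:=|\mu_r|-w_r-A-4>0$, then*

$$P(\Omega,\ r\notin S)\le3e^{-u^2/2}.\tag{4.7}$$

*Proof.* Let $\hat r$ be the selected value of $r$. By maximality $|S|=\hat r$. Put $a=A-3\ge5$. The indices $i\le b$ contribute at most $b$ to (4.6). On $\Omega$, every other selected index has $|z_i|\ge w_{\hat r}+a$.

On the event $1\le\hat r\le2b$, these other indices contribute at most

$$\sum_iEz_i^2\,1\{|z_i|\ge w_{r_0}+a\}\le Cr_0(1+w_{r_0}+a)e^{-aw_{r_0}-a^2/2}\le Cba\,e^{-a^2/2},$$

where $r_0=\min(2b,N)$.

If $\hat r=r>2b$, then at least $k=\lceil r/2\rceil$ indices have $|z_i|\ge w_r+a$. A signed sum of $k$ coordinates has variance at most $k$. A union bound over subsets and signs gives

$$P(\Omega,\ \hat r=r)\le(4eN/r)^ke^{-k(w_r+a)^2/2}\le e^{-ar(w_r+2)/2}\le e^{-a(\sqrt{2\ln N}+r)/2}.$$

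Here we used $a^2/2-\ln(4e)\ge2a$ and $\sqrt{2\ln N}\le w_r+r$. Since $E\max_iz_i^4\le C\ln^2(eN)$, the Cauchy–Schwarz inequality bounds the total contribution of these cases by

$$C\ln(eN)\,e^{-a\sqrt{2\ln N}/4}\sum_{r\ge1}re^{-ar/4}.$$

As $a\sqrt2/4>1.7$, this proves (4.6).

For (4.7), again put $k=\lceil r/2\rceil$. On $\Omega$ we have $\hat t_k\le w_r+A+3$. Any $i\le r$ with $|z_i|\le u$ has $|X_i|\ge w_r+A+3$. Hence $r\in S$ unless $|z_r|>u$ or more than half of $|z_1|,\dots,|z_r|$ exceed $u$. The first event has probability at most $e^{-u^2/2}$. By Markov's inequality the second has probability at most $2e^{-u^2/2}$. ∎

*Step 1. An oracle inequality.* Put $\omega_{jk}=\theta_{jk}^2/\sigma^2$, and for real $x$ define

$$V(x)=2^{j_0}+\sum_{j,k}\min(1,e^x\omega_{jk}),\qquad M(x)=2^{j_0}+\sum_{j,k}\frac{e^x\omega_{jk}}{1+e^x\omega_{jk}}.$$

Thus $R_n^*(f)=\sigma^2M(\ln n)/n$. Let $\mu_{j(1)}\ge\mu_{j(2)}\ge\cdots$ be the ordered values of $\sqrt n|\theta_{jk}|/\sigma$ on scale $j$.

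In units of $\sigma n^{-1/2}$, the empirical coefficients have Gaussian noise with covariance at most the identity. This follows from the Cauchy–Schwarz inequality on each design cell. By (4.1), the sum of their squared biases is $o(1)$.

Since $\alpha>1/p$, the functions in $B^\alpha_{pqQ}$ are uniformly Hölder continuous of some positive order. By the triangle inequality, $\hat\sigma/\sigma$ differs from $(\chi^2_{\lfloor n/2\rfloor}/\lfloor n/2\rfloor)^{1/2}$ by at most a negative power of $n$. The complement of $\Omega=\{|\hat\sigma/\sigma-1|\le1/\ln n\}$ therefore has probability smaller than every power of $1/n$. The loss is at most $\|\tilde Y-f\|^2+\|f\|^2$, which has a bounded second moment. So the complement of $\Omega$ contributes $o(1/n)$ to the MISE. By (4.1), so do the scales $j>J^*$.

For large $n$, Lemma 4.1 applies on every scale $j\le J^*$. By (4.6) and Minkowski's inequality, the scaling coefficients and the retained wavelet coefficients contribute at most $(1+\delta_A+o(1))V(\ln n)$ in our units, where

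$$\delta_A=\delta_A'\Big(1+\sum_{j\ge0}e^{-\sqrt{j\ln2}}\Big).$$

Fix $\varepsilon\in(0,1)$. By (4.7) there is $C_\varepsilon\ge1$ with the following property: if $\mu_{j(r)}^2>(2+\varepsilon)\ln(2^j/r)+C_\varepsilon$, then the expected loss on $\Omega$ from omitting this coefficient is at most $\varepsilon$. There are at most $V(\ln n)$ such coefficients. We conclude that for large $n$, uniformly over the ball,

$$\frac n{\sigma^2}R_n(\hat f,f)\le(1+\delta_A+2\varepsilon)V(\ln n)+\sum_{j\le J^*}\sum_r\mu_{j(r)}^2\,1\{\mu_{j(r)}^2\le(2+\varepsilon)\ln(2^j/r)+C_\varepsilon\}.\tag{4.8}$$

*Step 2. Proof of (i).* The right side of (4.8) is at most $C(1+\sum_{j\ge j_0}\Gamma_j)$, where

$$\Gamma_j=\sum_r\min\{\mu_{j(r)}^2,\ln(e2^j/r)\}.$$

For real $0<t\le N$ we have $\sum_{r\le t}\ln(eN/r)\le t\ln(e^2N/t)$. Put $K=K_n(f)$. The sum of $\Gamma_j$ over the scales $2^j\le K$ is then at most $4K$.

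If $2^j=Kv$ with $v>1$, then (2.1) gives $\|\mu_j\|_p\le\sigma^{-1}K^{\beta/2}2^{-js}$. For $p\ge2$, Hölder's inequality yields $\Gamma_j\le CKv^{-2\alpha}$. For $p<2$, split the sum at $r=K/v$ and use $\min(\mu^2,t)\le\mu^pt$ for $t\ge1$. This gives

$$\Gamma_j\le CK(v^{-1}+v^{-sp})\ln(ev).$$

Summing over the geometric sequence of values of $v$ proves (2.9). It also shows that

$$V(\ln n)\le CK_n(f).\tag{4.9}$$

*Step 3. Reduction to a function of one variable.* From now on $f$ is fixed and satisfies the hypothesis of (ii). We claim that, uniformly in $j$ and $k$,

$$n\omega_{jk}>1\quad\Longrightarrow\quad\ln2^j\le(1+o(1))\,d(\ln n).\tag{4.10}$$

Take $t>D/c$ and put $n'=\lceil n^t\rceil$ and $K'=K_{n'}(f)$. If $2^j>K'$, then (2.1) gives $\theta_{jk}^2\le(K')^{2/p}/n'$, which is $o(1/n)$ by the choice of $t$. On the other hand, $\ln K'\le(ct^\kappa+o(1))(\ln n)^\kappa$. Letting $t\downarrow D/c$ proves (4.10).

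The function $V$ is locally absolutely continuous. We use the version

$$V'(y)=\sum_{j,k}e^y\omega_{jk}\,1\{e^y\omega_{jk}\le1\}$$

of its derivative. Put $m=\ln V$ and $m'=V'/V\in[0,1]$. By (4.9), $\limsup m/d\le1$. Define

$$u_0=\liminf_{x\to\infty}\frac{m(x)}{d(x)}\in[0,1],\qquad L=L(x)=2(1-u_0+\varepsilon)d(x).$$

For real $x$ let $n=\lfloor e^x\rfloor$ and $\rho(x)=\rho_n(\hat f,f)$. The double sum in (4.8) involves $O(x)$ scales, and each term is $O(x)$. The ranks $r\le V(x)/x^3$ therefore contribute $o(V(x))$. By (4.10), each remaining nonzero term is either at most one or at most

$$(2+\varepsilon)\big[(1+o(1))d(x)-m(x)+3\ln x\big]+C_\varepsilon .$$

Since $(2+\varepsilon)(1-u_0)<2(1-u_0+\varepsilon)$, the corresponding coefficient satisfies $e^x\omega_{jk}\le L$ for large $x$. The sum of these terms is thus at most

$$\sum_{j,k}e^x\omega_{jk}\,1\{e^x\omega_{jk}\le L\}=LV'(x-\ln L).\tag{4.11}$$

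Using $M(x)\le(1+1/n)M(\ln n)$, we obtain for large $x$

$$\rho(x)\le(1+\delta_A+3\varepsilon)\frac{V(x)}{M(x)}+(1+o(1))\frac{LV'(x-\ln L)}{M(x)}.\tag{4.12}$$

For $v,h\ge0$ we have $v/(1+v)\ge\min(1,ve^{-h})/(1+e^{-h})$. Hence

$$M(x)\ge\frac{V(x-h)}{1+e^{-h}},\qquad h\ge0.\tag{4.13}$$

The choice $h=0$ gives $V/M\le2$. The choice $h=\ln L$ gives

$$\rho(x)\le(1+\delta_A+3\varepsilon)\frac{V(x)}{M(x)}+(1+o(1))Lm'(x-\ln L).\tag{4.14}$$

Since $m'\le1$, $L\le2(1+\varepsilon)d$ and $\varepsilon$ is arbitrary, the second relation in (2.10) follows.

*Step 4. The case $\kappa<1$.* Integrals in this step and the next start at a fixed large point. For fixed $h$, relation (4.13) and $m'\le1$ imply

$$V(x)/M(x)\le(1+e^{-h})\big[1+e^h(m(x)-m(x-h))\big].$$

Moreover, $\int^X[m(x)-m(x-h)]\,dx\le hm(X)=o(X)$. Letting $h\to\infty$ gives

$$\limsup_{X\to\infty}\frac1X\int^X\frac{V(x)}{M(x)}\,dx\le1.\tag{4.15}$$

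The substitution $y=x-\ln L(x)$ has derivative $1-\kappa/x$, so

$$\int^X(1+o(1))\,m'(x-\ln L)\,dx\le(1+o(1))m(X)+C.\tag{4.16}$$

Thus $\int^X\rho\le C[X+d^2(X)]$. As $1/i\le2\ln(1+1/i)$, this proves (2.11).

Suppose that the first relation in (2.10) fails. Then for some $\eta>0$ and all large $x$,

$$\rho(x)\ge\delta_A+(1+\eta)\big[1+d(x)d'(x)/2\big].$$

Choose $\varepsilon<\eta/3$ and put $F=(1+\delta_A+3\varepsilon)V/M-(1+\delta_A+\eta)$. By (4.14),

$$\frac{1+\eta}{2}\,d'(x)\le\frac{F(x)}{d(x)}+2(1-u_0+\varepsilon+o(1))\,m'(x-\ln L).$$

By (4.15), $\int^XF<0$ for large $X$. Since $1/d$ decreases, integration by parts shows that $\int^XF/d$ is bounded above. Integrate the last display, use (4.16), divide by $d(X)$, and take the lower limit. We get

$$1+\eta\le4u_0(1-u_0+\varepsilon)\le(1+\varepsilon)^2<1+\eta,$$

a contradiction.

*Step 5. The case $\kappa=1$.* The quantity (4.11) increases with $L$. For $x\le X$ we may therefore replace $L(x)$ in (4.12) by $L(X)$. With $h=\ln L(X)$ this gives

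$$\rho(x)\le C+CL(X)V'(x-h)/V(x).$$

For every $t$,

$$\int_t^{t+h}\frac{V'(x-h)}{V(x)}\,dx\le\frac{V(t)-V(t-h)}{V(t)}\le1 .$$

Hence $\int^X\rho=O(X^2/\ln X)$, which proves (2.11).

Suppose that for some $\eta>0$ we have $\rho(x)\ge(1+\eta)2Dx/(e\ln x)$ for all large $x$. For a fixed $h$, relations (4.12) and (4.13) give

$$V'(x-\ln L)\ge\frac{1+\eta-o(1)}{(1+\varepsilon)(1+e^{-h})\,e\ln x}\,V(x-h).$$

Put $y=x-\ln L(x)$ and $\ell(y)=(1-\varepsilon)\ln y$. For large $x$ we have $x-h\ge y+\ell(y)$. Taking $\varepsilon$ small and $h$ large, we find a constant $B>1/e$ such that

$$\ell(y)V'(y)\ge BV(y+\ell(y))\qquad\text{for all large }y.\tag{4.17}$$

An inequality of this form has no positive solution. This is the $1/e$ criterion for differential inequalities with a shifted argument (Ladas 1979, Koplatadze and Chanturiya 1982). We include the argument for completeness.

Let $w=\liminf_y\ell(y)m'(y)$, and write $\ell=\ell(y)$. Integrating the lower bound on $V'$ in (4.17) over $[y,y+\ell/2]$ gives $V(y+\ell/2)\ge(B/3)V(y+\ell)$ for large $y$. So the integral of $m'$ over $[y+\ell/2,y+\ell]$ is bounded, and $w<\infty$. Dividing (4.17) by $V(y)$ gives

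$$\ell(y)m'(y)\ge B\exp\Big\{\int_y^{y+\ell(y)}m'(t)\,dt\Big\}.$$

Since $\ell(t)/\ell(y)\to1$ uniformly on the interval of integration, we obtain $w\ge Be^w>e^{w-1}\ge w$. This contradiction proves the first relation in (2.10). ∎

### Proof of Proposition 3.1

The only nonzero normalized coefficient on scale $j$ has $\mu_j^2=n2^{-2\tau j}$. Hence $M(\ln n)\sim\ln n/(2\tau\ln2)$. The nonzero terms of the double sum in (4.8) decrease geometrically and are $O(\ln n)$. This gives $\rho_n(\hat f,f_*)=O(1)$.

There are $(1+o(1))M(\ln n)$ scales with $2^j\ge b_n$ and $\mu_j\ge\ln n$. On each of them, consider the block containing the nonzero coefficient. The loss of a blockwise estimator is at least the squared distance from the true block vector to the line spanned by the observed one. In normalized units this equals

$$\frac{\mu_j^2\chi^2}{(\mu_j+z)^2+\chi^2},$$

where $z$ is standard normal and $\chi^2$ is an independent chi-square variable with at least $b_n-1$ degrees of freedom. The expression increases with $\chi^2$, and $b_n=o(\mu_j^2)$. Its mean is therefore at least $(1-o(1))b_n$, uniformly over these scales. This proves (a).

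On the same scales, soft thresholding has squared bias $(2+o(1))\ln n$ at the nonzero coefficient. This proves (b). ∎

## 5. Conclusion

Under (1.3) and (2.3), the local rate $K_n/n$ can be replaced by the oracle's risk multiplied by the explicit factor $\Pi_n$. The bound holds with the sharp constant, up to the arbitrarily small $\delta_A$, at infinitely many sample sizes. It holds in order on logarithmic average. No estimator can improve the constant for every function in $\mathcal F(f_0)$.

Over a Besov ball, the ratio that a fixed function can force at all large $n$ is smaller by the factor $e\ln\ln n$ than the ratio it can force infinitely often. For smoother pivots there is a transition at $\kappa=1/2$, where the price is $1+c^2/4$.

The sharp constant for the average (2.11) is not determined here. The range $\alpha\le\max(1/2,1/p)$, where (4.1) need not hold, also remains open.

### References

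1. Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to Unknown Sparsity by Controlling the False Discovery Rate, *Annals of Statistics* 34: 584–653.
2. Antos, A., Györfi, L., and Kohler, M. (2000). Lower Bounds on the Rate of Convergence of Nonparametric Regression Estimates, *Journal of Statistical Planning and Inference* 83: 91–100.
3. Birgé, L., and Massart, P. (2001). Gaussian Model Selection, *Journal of the European Mathematical Society* 3: 203–268.
4. Brown, L. D., and Low, M. G. (1996). Asymptotic Equivalence of Nonparametric Regression and White Noise, *Annals of Statistics* 24: 2384–2398.
5. Brown, L. D., Low, M. G., and Zhao, L. H. (1997). Superefficiency in Nonparametric Function Estimation, *Annals of Statistics* 25: 2607–2625.
6. Donoho, D. L., and Johnstone, I. M. (1994). Ideal Spatial Adaptation by Wavelet Shrinkage, *Biometrika* 81: 425–455.
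7. Efromovich, S., and Smirnova, E. (2014). Wavelet Estimation: Minimax Theory and Application, *Sri Lankan Journal of Applied Statistics*.
8. Foster, D. P., and George, E. I. (1994). The Risk Inflation Criterion for Multiple Regression, *Annals of Statistics* 22: 1947–1975.
9. Johnstone, I. M., and Silverman, B. W. (2005). Empirical Bayes Selection of Wavelet Thresholds, *Annals of Statistics* 33: 1700–1752.
10. Koplatadze, R. G., and Chanturiya, T. A. (1982). Oscillating and Monotone Solutions of First-Order Differential Equations with Deviating Argument, *Differentsial'nye Uravneniya* 18: 1463–1465.
11. Ladas, G. (1979). Sharp Conditions for Oscillations Caused by Delays, *Applicable Analysis* 9: 93–98.
12. Rigollet, P., and Tsybakov, A. (2011). Exponential Screening and Optimal Rates of Sparse Estimation, *Annals of Statistics* 39: 731–771.
13. Zhang, C.-H. (2005). General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation, *Annals of Statistics* 33: 54–100.
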